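# Fast Rates for Learning Hidden Markov Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Markov model can be predicted from $n$ observations with excess logarithmic loss $\tilde O(1/n)$ per symbol, but the estimators known to achieve this take time exponential in the number of parameters. Spectral methods run in polynomial time on full-rank models, but their guarantees stop at $n^{-1/2}$ when the model has zero or small entries. We close this gap. For full-rank models with $k$ states, $\ell$ symbols and condition number $\kappa$, we show that the Baum–Welch algorithm, run on short windows and confined to a neighborhood of a spectral estimate, returns in polynomial time a $k$-state model with loss $\mathrm{poly}(k,\kappa,\log(n\ell))\cdot\ell/n$, uniformly in time. The dependence on $n$ and $\ell$ is optimal up to logarithms. Each state must be visited often, but we assume neither mixing nor a lower bound on the entries. For recurrent models we also obtain an efficient online predictor with polylogarithmic regret. On an arbitrary data process, its excess loss is within a factor $\mathrm{poly}(k,\kappa,\log(n\ell))$ of that of the best model, up to the same additive term. A polynomial factor in $\kappa$ is necessary if learning parities with noise is hard.

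## 1 Introduction

Sequential prediction is the task of estimating the law of a symbol $Y_t$ from $Y_1,\dots,Y_{t-1}$. In a hidden Markov model (HMM), the symbols are emitted by an unobserved chain $(X_t)$ with transition matrix $T$, through an observation matrix $O$. When these matrices are known, the optimal prediction $q_t$ comes from the filtering recursion
$$
q_t=\mu_tO,\qquad \mu_{t+1}(x')=\frac{\sum_x\mu_t(x)\,O(x,Y_t)\,T(x,x')}{q_t(Y_t)}. \tag{1}
$$
When they must be learned from $n$ observations, a predictor $\hat q_t$ pays the excess loss $\mathrm{KL}(q_t\|\hat q_t)$.

The statistical side of this problem is well understood. With $k$ states and $\ell$ symbols, the minimax loss is of order $(k^2+k\ell)\log(n)/n$ for large $n$ (Han, Jiang and Wu, 2024). The algorithm attaining it takes time $n^{O(k^2+k\ell)}$. Efficient learning needs some assumption: likelihood maximization is hard in the worst case (Abe and Warmuth, 1992), and HMMs can encode parities with noise (Mossel and Roch, 2006).

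The standard assumption is that $T$ and $O$ have full rank and that every state is frequent. Spectral methods then run in polynomial time (Mossel and Roch, 2006; Hsu, Kakade and Zhang, 2012; Anandkumar, Hsu and Kakade, 2012) and estimate the parameters to accuracy $\eta\approx n^{-1/2}$. However, an error $\eta$ on an entry close to zero can cost $\eta$ per symbol, rather than $\eta^2$. Accordingly, Hsu, Kakade and Zhang use order $H^2/\varepsilon^2$ triples to learn the law of $H$ symbols within total variation $\varepsilon$, whereas the fast rate corresponds to $H/\varepsilon^2$ symbols. Their time-uniform bound also needs a lower bound on the entries, as does that of De Castro, Gassiat and Le Corff (2017).

Refining a preliminary estimate with the likelihood is a classical remedy, going back to Le Cam's one-step estimators. Existing analyses need regularity that sparse models lack. Mattila et al. (2017) prove asymptotic efficiency of a Newton step for a known sensor and positive entries. Yang, Balakrishnan and Wainwright (2017) analyze Baum–Welch under local contraction conditions. Moments and likelihoods are also combined by Chaganty and Liang (2014) for graphical models, and by Zhang et al. (2016) for crowdsourcing.

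These results leave a basic question open: *can full-rank HMMs be learned at the fast rate in polynomial time?* For linear Gaussian systems, efficient predictors with polylogarithmic regret against the Kalman filter are known (Ghai et al., 2020; Tsiamis and Pappas, 2023). To our knowledge, there is no counterpart for the filter (1).

### Approach & Contributions

We answer the question positively. The law of a short window depends linearly on the parameters, up to a remainder of total mass $\tilde O(\eta^2)$ on a ball of radius $\eta$. We deduce that every constrained stationary point of the likelihood in that ball is $\tilde O(\eta^2+\ell/n)$-optimal, however small the entries are.

Our main contributions are:

1. A polynomial-time algorithm that returns a $k$-state HMM with loss $\tilde O(\ell/n)$, uniformly in time. Its total log-likelihood is within $\tilde O(\ell)$ of the global maximum (Theorems 1 and 2).
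2. An online predictor with regret $\tilde O(\ell)$, and a multiplicative guarantee under arbitrary misspecification (Theorem 3).
3. Two lower bounds. Independent windows of bounded length cannot give a rate better than $n^{-1/2}$ (Proposition 1). The multiplicative factor must be polynomial in the condition number if noisy parities are hard (Proposition 3).

Here $\tilde O$ hides a polynomial in $k$, the condition number and $\log(n\ell)$. This polynomial is large, and we have not optimized it.

Section 2 describes the models, Section 3 gives the learning algorithm, and Section 4 applies it to prediction. Section 5 sketches the proofs, and Section 6 treats other latent variable models. Complete proofs are in the appendices.

**Notation.** Distributions are row vectors, and $h^2(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. We take $n,\ell\ge2$. The letters $K$ and $A$ denote quantities of the form
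$$K=C(k\kappa)^C,\qquad A=C\big(k\kappa\log(n\ell)\big)^C,$$
where $\kappa$ is defined below and $C$ is a universal constant that may change between occurrences. Running times count arithmetic operations. Eigenvalue problems and convex programs need only be solved to inverse polynomial accuracy.

## 2 Full-rank Hidden Markov Models

**Definition 1.** A *parameter* is a triple $\theta=(\nu,T,O)$ consisting of a law on $[k]$ and stochastic matrices of sizes $k\times k$ and $k\times\ell$. It defines the process
$$P_\theta(y_{1:t})=\sum_{x_{1:t}}\nu(x_1)\prod_{i<t}T(x_i,x_{i+1})\prod_{i\le t}O(x_i,y_i).$$
The *rows* of $\theta$ are $\nu$ and the rows of $T$ and $O$. We write $d(\theta,\theta')$ for the largest $\ell_1$ distance between corresponding rows.

The data $Y_{1:n}$ are generated by $(T^*,O^*)$ from an arbitrary initial law.

**Assumption 1 (Full rank).** For all $u\in\mathbb R^k$, $\|uO^*\|_1\ge\|u\|_1/\kappa$ and $\|uT^*\|_1\ge\|u\|_1/\kappa$.

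In particular $k\le\ell$. Let $\hat\pi$ be the empirical law of $X_1,\dots,X_n$. In place of a mixing condition, we work on the event that every state is frequent:
$$\mathcal E=\{\min_x\hat\pi(x)\ge1/\kappa\}.$$
The next assumption makes $\mathcal E$ likely. It is used only where stated.

**Assumption 2 (Recurrence).** For all states $x,x'$, the expected number of steps to reach $x'$ from $x$ (to return, if $x=x'$) is at most $\kappa/2$.

Under Assumption 2, the stationary law $\pi$ is unique and $\min_x\pi(x)\ge2/\kappa$.

**Example 1 (Sticky chains).** If all diagonal entries of $T^*$ are at least $3/4$, then $\|uT^*\|_1\ge\|u\|_1/2$. The chain may switch state only a few times in the whole sample and still satisfy $\mathcal E$.

**Example 2 (Noisy clock).** Let the state $X_t\in\{\pm1\}$ change sign with probability $1-\delta$, and let $Y_t=X_t$ with probability $3/4$ and $Y_t=-X_t$ otherwise. Both assumptions hold with $\kappa=4$ for all $\delta\in[0,1/4]$.

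The second example shows that the slow rate is inherent to methods based on independent triples.

**Proposition 1 (Short windows give slow rates).** There is $c>0$ such that the following holds for all large $n$. Any learner that receives $n$ independent stationary windows of length $r$ has, on a new stationary trajectory of some noisy clock,
$$\sup_t\mathbb E\,\mathrm{KL}(q_t\|\hat q_t)\ge\frac{c}{r2^r\sqrt n}.$$

The proof is in Appendix D.

## 3 Learning transition and observation matrices

We fit the law of windows of logarithmic length, in the spirit of the split-data likelihood of Rydén (1994). Set
$$L=1+\lceil512k^7\kappa^8\rceil\,\lceil2\log_2(2k\kappa n\ell)\rceil,\qquad J=2L,\qquad\zeta=\frac1{n\ell},\qquad b=L\log\frac1\zeta.$$
Note that $L,J,b\le A$. Let $p_\theta$ be the law of $Y_{1:L}$ under $P_\theta$, and write $p^*_\nu$ when $\theta=(\nu,T^*,O^*)$.

Let $\Theta$ be the set of parameters with all entries at least $\zeta$. Let $\theta_{\rm unif}$ have uniform rows. The *smoothing* of a parameter $\theta$ is $(1-1/n)\theta+\theta_{\rm unif}/n$, which lies in $\Theta$.

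Finally, $\hat{\mathbb E}$ denotes the average over the $m=n-L+1$ windows $W_t=Y_{t:t+L-1}$, and
$$\mathcal L(\theta)=\hat{\mathbb E}\log p_\theta(W).$$

### 3.1 Learning algorithm

We start from simultaneous diagonalization (Chang, 1996; Mossel and Roch, 2006), in a version whose error bound has no factor $\ell$.

**Proposition 2 (Spectral start).** There is a randomized polynomial-time algorithm, Spectral, that maps $k$, $\kappa$ and a law $\hat P$ on $[\ell]^3$ to a parameter $\tilde\theta$, with the following property. Let $\theta^*=(\nu,T^*,O^*)$ satisfy Assumption 1 and $\min\nu\ge1/\kappa$. Suppose that for all $f,\varphi,g\in[-1,1]^\ell$, the expectations of $f(Y_1)\varphi(Y_2)g(Y_3)$ under $\hat P$ and $P_{\theta^*}$ differ by at most $\xi$. Then, with probability at least $1/2$, $d(\tilde\theta,\theta^*)\le K\xi$ after relabeling the states.

We then apply the iteration of Baum et al. (1970) inside a trust region. Below, $e$ ranges over the entries of a parameter, and $\tau=\zeta^2/(8Jn^2)$.

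> **Algorithm 1: Trust-region Baum–Welch**
>
> **Data:** $Y_{1:n}$, $k$, $\kappa$. If $n<2L$, return $\theta_{\rm unif}$.
>
> Run Spectral $n$ times independently, on the empirical law of the first three symbols of the windows. For each smoothed output $\tilde\theta$ and each radius $\eta\in\{2^j/n:0\le j\le\lceil\log_2n\rceil\}$:
>
> 1. Set $\mathcal R=\{\theta\in\Theta:d(\theta,\tilde\theta)\le\eta\}$ and $\theta\leftarrow\tilde\theta$.
> 2. Compute the expected counts $N_e=\theta_e\,\partial_e\mathcal L(\theta)$ by the forward–backward algorithm.
> 3. Find $\theta^+\in\mathcal R$ maximizing $\sum_eN_e\log\theta^+_e$ to within $\tau$.
> 4. If $\mathcal L(\theta^+)\ge\mathcal L(\theta)+\tau$, set $\theta\leftarrow\theta^+$ and go to step 2. Otherwise record $\theta$.
>
> **Result:** the recorded parameter $\hat\theta$ with the largest value of $\mathcal L$.

Step 3 is a concave program that separates over rows. Since $-b\le\mathcal L\le0$ on $\Theta$, each run makes at most $b/\tau$ updates. The total time is therefore polynomial in $n$, $\ell$ and $\kappa$.

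### 3.2 Learning rates

**Theorem 1.** Suppose Assumption 1 holds, and let $s\ge1$.

(a) The event that $\mathcal E$ holds and $h^2(p^*_{\hat\pi},p_{\hat\theta})>A(\ell+s)/n$ has probability at most $e^{-s}$.

(b) If Assumption 2 also holds, then $h^2(p^*_\pi,p_{\hat\theta})\le A(\ell+s)/n$ with probability at least $1-e^{-s}$.

The proof is in Appendix B. The algorithm does not depend on $s$, and the bound is linear in $s$. These two facts will give robustness to misspecification.

## 4 Learned models for prediction

### 4.1 Setting

Consider a test trajectory generated by $(T^*,O^*)$ from any initial law, and let $q_t^*$ be its optimal predictor. Let $\hat q_t$ be the output of (1) with the learned parameter $\hat\theta$. We write $\mathbb E'$ for the expectation over the test trajectory.

### 4.2 Fast rates, uniformly in time

**Theorem 2.** Suppose Assumption 1 holds, and let $s\ge1$. Outside an event of probability $e^{-s}$, the following hold whenever $\mathcal E$ does.

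(a) For every initial law of the test trajectory,
$$\sup_{t\ge L}\ \mathbb E'\,\mathrm{KL}(q^*_t\|\hat q_t)\le A\,\frac{\ell+s}{n}.$$

(b) With the maximum taken over all $k$-state parameters,
$$\log P_{\hat\theta}(Y_{1:n})\ge\max_\theta\log P_\theta(Y_{1:n})-A(\ell+s).$$

If Assumption 2 also holds, the condition $\mathcal E$ can be dropped, and (a) extends to all $t\ge1$ for a stationary test trajectory.

Under both assumptions, the chain rule and Pinsker's inequality show that $\tilde O(\ell H/\varepsilon^2)$ symbols suffice to learn the stationary law of $H$ symbols within total variation $\varepsilon$.

We can also train on the first half of the sample and filter the second half. This predicts $Y_{n+1}$ with expected loss $A\ell/n$, which is the criterion of Han, Jiang and Wu (2024). The order $\ell/n$ is unavoidable already for $k=1$ (Braess and Sauer, 2004).

### 4.3 Online prediction and robustness

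The online predictor uses the uniform law for the first two symbols. At each time $2^j$, $j\ge1$, it runs Algorithm 1 on the past. It then predicts the next $2^j$ symbols by restarting (1) with the new parameter.

**Theorem 3.** Let $Y_{1:n}$ have an arbitrary law $Q$ on $[\ell]^n$. Let $\mathrm{OPT}$ be the infimum of $\mathrm{KL}(Q\|P_\theta)$, computed on $n$ symbols, over all parameters satisfying Assumptions 1 and 2. The online predictor runs in polynomial time and satisfies
$$\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid Y_{1:t-1})\,\|\,\hat q_t\big)\le A\,(\mathrm{OPT}+\ell). \tag{2}$$

For a well-specified model, the regret against the optimal filter is thus polylogarithmic in $n$. In general, $Q$ need not be stationary or have finite memory. The factor in front of $\mathrm{OPT}$ cannot be removed.

**Proposition 3.** Assume that parities with noise rate $1/4$ are pseudorandom against polynomial-time algorithms, and fix $c>0$. No predictor running in time $\mathrm{poly}(n,\ell,\kappa)$ can bound the left side of (2), for all $Q$ and all $k,\ell,\kappa,n$, by
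$$\kappa^{1-c}\,\mathrm{poly}(k,\ell,\log n)\,\mathrm{OPT}+\mathrm{poly}(k,\ell,\kappa,\log n).$$

Theorems 2 and 3 are proven in Appendix C, and Proposition 3 in Appendix D.

## 5 Sketch of the proofs

### 5.1 Sketch of the proof of Theorem 1

If $p_\theta$ were linear in $\theta$, the log-likelihood would lie below its tangent planes. Stationary points would then be global maxima, as for mixture weights (Lindsay, 1983). Our main lemma measures the failure of this inequality by a measure of small mass.

**Lemma 1 (Approximate tangent inequality).** Let $\theta^\circ\in\Theta$. Let $u\ge0$ be an array of the same shape whose rows sum to at most $\eta\le1/J$. There is a function $r\ge0$ on $[\ell]^L$, with $\sum_wr(w)\le(J\eta)^2$, such that for all $w$ and all $\theta\in\Theta$ with $|\theta-\theta^\circ|\le u$ entrywise,
$$\log\frac{p_{\theta^\circ}(w)}{p_\theta(w)}\le\langle\nabla\log p_\theta(w),\theta^\circ-\theta\rangle+2(b+J)\min\Big\{1,\frac{r(w)}{p_{\theta^\circ}(w)}\Big\}.$$

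A Taylor expansion of the log-likelihood would involve inverse powers of the smallest entry. Here that entry appears only through the logarithm in $b$.

We take for $\theta^\circ$ the smoothed true parameter, and average over the data. The first term on the right is at most $1/n$ when Baum–Welch stops. The second is $\tilde O(\eta^2+\ell/n)$, and the spectral start allows $\eta^2=\tilde O(\ell/n)$. Uniform concentration then turns a high likelihood into a small Hellinger distance.

### 5.2 Sketch of the proofs of Theorems 2 and 3

A model that fits the window law has a well-conditioned observation matrix. Hence both the true and the learned filter forget their initial law within $L$ steps. As usual for stable filters (Le Gland and Oudjane, 2004), errors then do not accumulate. This bounds an exponential moment of the cumulative loss, and a change of measure transfers the bound to any process $Q$.

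## 6 Extension: other latent variable models

Lemma 1 does not use the chain structure. Consider a Bayesian network with $J$ nodes, some of them hidden, each taking at most $\ell$ values. Its conditional probability tables may be shared between nodes and have $D$ entries in total. Let $p_\theta$ be the law of the observed nodes. Latent class models and latent trees are examples.

**Proposition 4.** Take $n$ independent samples from $p_{\theta^*}$, and fix $\eta\ge1/n$ and $s\ge1$. Let $\tilde\theta$ be any estimate, possibly computed from these samples. Run steps 1–4 of Algorithm 1 from its smoothing, with radius $\eta$. Outside an event of probability $e^{-s}$, if $d(\tilde\theta,\theta^*)\le\eta$, then the output $\theta$ satisfies
$$\mathrm{KL}(p_{\theta^*}\|p_\theta)\le\mathrm{poly}(J,\log(n\ell))\Big(\eta^2+\frac{D+s}n\Big).$$

Thus, whenever the E-step is tractable, an efficient $\sqrt n$-consistent parameter estimate yields an efficient density estimate in the same model class at the fast rate. The proof is in Appendix B.4.

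## A Tools

### A.1 Hellinger distance

Recall that $h^2\le\mathrm{KL}$ and $h^2(p,q)\le\|p-q\|_1\le2h(p,q)$. We use three more standard facts.

**(H1)** For laws of a pair $(w,y)$,
$$\sum_wp(w)\,h^2(p(\cdot|w),q(\cdot|w))\le4h^2(p,q).$$
The left side is the squared distance from $p$ to the law $p(w)q(y|w)$. That law is within $h(p,q)$ of $q$, by data processing.

**(H2)** If $0\le f\le2$, then $\mathbb E_pf\le2\mathbb E_qf+4h^2(p,q)$. This follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

**(H3)** If $q\ge\zeta$ pointwise and $\lambda=1/\log(1/\zeta)\le1$, then
$$\mathbb E_p(p/q)^\lambda\le1+11h^2(p,q),\qquad\mathrm{KL}(p\|q)\le11\log(1/\zeta)\,h^2(p,q).$$
To see this, let $\phi(v)=v^{1+\lambda}-1-(1+\lambda)(v-1)$. For $v\le4$, the bound $v^\lambda\le1+\lambda(v-1)$ gives $\phi(v)\le(v-1)^2\le9(\sqrt v-1)^2$. For $4\le v\le1/\zeta$, we have $\phi(v)\le ev\le4e(\sqrt v-1)^2$. Summing $q\,\phi(p/q)$ gives the first bound, and Jensen's inequality gives the second.

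### A.2 Concentration

**Lemma 2.** Let $n\ge2L$ and $s\ge1$. Fix a law $\nu$ with $\min\nu\ge1/\kappa$ and a function $f$ on $[\ell]^L$. Write $\mathbb E_\nu$ for the expectation under $p_\nu^*$. Outside an event of probability $e^{-s}$, if $\hat\pi=\nu$, then
$$|\hat{\mathbb E}f-\mathbb E_\nu f|\le A\Big(\sqrt{s\,\mathbb E_\nu f^2/n}+s\|f\|_\infty/n\Big).$$

*Proof.* Let $g(x)=\mathbb E[f(W_t)\mid X_t=x]$ and $\mathcal G_t=\sigma(X_{1:t},Y_{1:t-1})$. The variable $f(W_t)-g(X_t)$ is $\mathcal G_{t+L}$-measurable and centered given $\mathcal G_t$. Its conditional variance is at most $v=\kappa\mathbb E_\nu f^2$, because $\min\nu\ge1/\kappa$.

Each residue class of $t$ modulo $L$ therefore gives a martingale. By Freedman's inequality (Freedman, 1975), its sum is at most $\sqrt{2nvs'}+2\|f\|_\infty s'$ in absolute value, with probability at least $1-2e^{-s'}$. Take $s'=s+\log(2L)$ and add up the classes.

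Finally, if $\hat\pi=\nu$, then $m^{-1}\sum_{t\le m}g(X_t)$ is within $2L\|f\|_\infty/n$ of $\mathbb E_\nu f$. ∎

**Lemma 3.** Under Assumption 2, for $s\ge1$, we have $\max_x|\hat\pi(x)-\pi(x)|\le K\sqrt{s/n}$ with probability at least $1-e^{-s}$.

*Proof.* Fix $x$, and let $\psi(i)\in[0,\kappa]$ be the mean hitting time of $x$ from $i$, with $\psi(x)=0$. The mean return time to $x$ is $1/\pi(x)$, so
$$\mathbf 1_{i=x}-\pi(x)=\pi(x)\,(T^*\psi-\psi)(i).$$
Summed along the trajectory, the right side is a martingale with increments bounded by $\kappa$, plus a term bounded by $\kappa$. Apply Azuma's inequality and a union bound over $x$. ∎

### A.3 A net of parameters

A parameter has at most $3k\ell$ entries. Cut the unit cube into cells of side $\zeta^2$, and choose a point of $\Theta$ in each cell that meets $\Theta$. This gives a set $\mathcal N$ with $\log|\mathcal N|\le6k\ell\log(n\ell)$.

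Each $\theta\in\Theta$ has a *net point* $\theta'\in\mathcal N$ within $\zeta^2$ entrywise. Corresponding entries have ratio at most $1+\zeta$, so
$$|\log(p_\theta/p_{\theta'})|\le J\zeta,\qquad|\log(P_\theta/P_{\theta'})(y_{1:n})|\le1. \tag{3}$$

## B Proof of Theorem 1

### B.1 Proof of Proposition 2

We may assume $\xi\le1/K$ for a sufficiently large $K$, since $d\le2$. If a step below is undefined or exceeds its stated number of rounds, the algorithm returns $\theta_{\rm unif}$. In this subsection we drop the stars on $T$ and $O$.

**Distance to lower rank.** By duality, Assumption 1 says that $O[-1,1]^\ell$ contains $\kappa^{-1}[-1,1]^k$. Hence there is $\Psi\in[-1,1]^{\ell\times k}$ with $O\Psi=I/\kappa$. The law of $(Y_1,Y_2)$ is the matrix $P_2=O^\top\mathrm{diag}(\nu)TO$, and
$$\Psi^\top P_2\Psi=\kappa^{-2}\mathrm{diag}(\nu)T,\qquad\|(\Psi^\top P_2\Psi)^{-1}\|_{\infty\to\infty}\le\kappa^4. \tag{4}$$
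Every singular $k\times k$ matrix thus differs from $\Psi^\top P_2\Psi$ by at least $1/(k\kappa^4)$ in some entry.

Write $\|M\|_{\infty\to1}=\max_{f,g\in[-1,1]^\ell}f^\top Mg$, and let $\hat P_2$ be the law of $(Y_1,Y_2)$ under $\hat P$. It follows that
$$\|\hat P_2-M\|_{\infty\to1}\ge\rho:=1/(2k\kappa^4)\quad\text{whenever }\operatorname{rank}M<k.$$

**Choosing features.** We use the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). We also use the theorem of Alon and Naor (2006): a deterministic polynomial-time algorithm finds sign vectors with $f^\top Mg\ge c\|M\|_{\infty\to1}$, for a universal $c>0$.

Suppose $F,G$ are sign matrices with $j<k$ columns, and that $Z=F^\top\hat P_2G$ is invertible. Apply this algorithm to the Schur complement $\hat P_2-\hat P_2GZ^{-1}F^\top\hat P_2$, and append $f,g$ to $F,G$. This multiplies $|\det Z|$ by at least $c\rho$. Starting from $j=0$, we reach $j=k$ with $|\det Z|\ge(c\rho)^k$.

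Suppose now that an entry of $Z^{-1}$ exceeds $2/(c\rho)$ in absolute value. By Cramer's rule, deleting a suitable column from each of $F$ and $G$ multiplies $|\det Z|$ by at least $2/(c\rho)$. Appending a new pair then leaves $|\det Z|$ at least doubled. Since $|\det Z|\le k^k$, this stops within $k\log_2(k/(c\rho))$ rounds.

At that point $\|Z^{-1}\|\le K$. As $\xi$ is small, the matrix
$$F^\top P_2G=(OF)^\top\mathrm{diag}(\nu)\,T\,(OG)$$
also has an inverse of norm at most $K$. Its factors are $k\times k$ with entries in $[-1,1]$, so the same holds for each factor.

**Diagonalizing.** For $\varphi\in[-1,1]^\ell$, define $S(\varphi)_{ij}=\mathbb E[F(Y_1,i)\varphi(Y_2)G(Y_3,j)]$, and put $V=TOG$. Then
$$S(\varphi)=(OF)^\top\mathrm{diag}(\nu)\,T\,\mathrm{diag}(O\varphi)\,V,$$
$$B(\varphi):=S(\mathbf 1)^{-1}S(\varphi)=V^{-1}\mathrm{diag}(O\varphi)V.$$
The version computed from $\hat P$ is linear in $\varphi$ and satisfies $\|\hat B(\varphi)-B(\varphi)\|\le K\xi$ for all such $\varphi$.

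Draw $a$ uniformly from $[-1,1]^k$ and set $\varphi_0=Ga/k$. Any two rows of $OG$ differ by at least $1/K$ in some entry. So each difference of two eigenvalues of $B(\varphi_0)$ has density at most $K$. With probability at least $1/2$, all the gaps are therefore at least $1/K$.

In that case, draw a circle around each eigenvalue, with radius one third of the smallest gap. The resolvent of $B(\varphi_0)$ has norm at most $K$ on these circles. By a Neumann series and Cauchy's formula, $\hat B(\varphi_0)$ has one simple, hence real, eigenvalue inside each circle. Its spectral projector $\hat\Pi_i$ is within $K\xi$ of $V^{-1}e_ie_i^\top V$.

**Recovering the parameter.** Define $\tilde O$ by $(\tilde O\varphi)_i=\operatorname{tr}(\hat\Pi_i\hat B(\varphi))$. Then $|(\tilde O\varphi-O\varphi)_i|\le K\xi$ for all $\varphi\in[-1,1]^\ell$. In other words, each row of $\tilde O$ has $\ell_1$ error at most $K\xi$.

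Next, $(\tilde OF)^{-\top}Z(\tilde OG)^{-1}$ is within $K\xi$ of $\mathrm{diag}(\nu)T$. Its row sums estimate $\nu$ and its normalized rows estimate $T$, both within $K\xi$. Replacing every row by a nearest probability vector in $\ell_1$ at most doubles the errors. ∎

### B.2 Stationary points of the likelihood

**Proof of Lemma 1.** For each $w$, $p_\theta(w)$ is a homogeneous polynomial of degree $J$ in the entries of $\theta$, with nonnegative coefficients. Write
$$g(t)=p_{\theta^\circ+t(\theta-\theta^\circ)}(w)=\sum_jc_j(w)t^j,\qquad p_{\theta^\circ+tu}(w)=\sum_j\bar c_j(w)t^j.$$
Then $|c_j|\le\bar c_j$. Define $r=\sum_{j\ge2}(j-1)\bar c_j$, which does not depend on $\theta$.

The coefficient $\bar c_j$ is obtained by replacing $\theta^\circ$ with $u$ in $j$ of the $J$ factors, in all possible ways. Sum out the variables in reverse topological order. Each replaced factor contributes at most $\eta$, and each other factor contributes $1$. Hence $\sum_w\bar c_j(w)\le\binom Jj\eta^j$, and
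$$\sum_wr(w)\le(J\eta)^2\sum_{j\ge2}\frac{j-1}{j!}=(J\eta)^2.$$

Let $S=\langle\nabla\log p_\theta(w),\theta^\circ-\theta\rangle=-g'(1)/g(1)$ and $z=r(w)/p_{\theta^\circ}(w)$. We have $g(0)-g(1)+g'(1)=\sum_{j\ge2}(j-1)c_j\le r$. This reads
$$p_{\theta^\circ}(w)(1-z)\le p_\theta(w)(1+S).$$

If $z\le1/2$, taking logarithms gives $\log(p_{\theta^\circ}/p_\theta)\le S+2z$.

If $z>1/2$, we use two crude bounds. First, $p_\theta\ge\zeta^L$ gives $\log(p_{\theta^\circ}/p_\theta)\le b$. Second, $\nabla p_\theta\ge0$ and Euler's identity give $S\ge-J$. So $\log(p_{\theta^\circ}/p_\theta)\le S+b+J$, which suffices. ∎

**Lemma 4.** A parameter $\theta$ recorded by Algorithm 1 satisfies $\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\le1/n$ for all $\theta'$ in its region $\mathcal R$.

*Proof.* We have $N_e\ge0$ and $\sum_eN_e=J$. Jensen's inequality gives the usual EM bound
$$\mathcal L(\theta^+)-\mathcal L(\theta)\ge\sum_eN_e\log(\theta_e^+/\theta_e).$$
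Suppose $\theta'$ violates the claim, and put $v_e=\theta'_e/\theta_e-1\in[-1,1/\zeta]$. Then $\sum_eN_ev_e>1/n$. For $\alpha=\zeta^2/(2Jn)$, the point $\theta+\alpha(\theta'-\theta)$ lies in $\mathcal R$, and
$$\sum_eN_e\log(1+\alpha v_e)\ge\frac\alpha n-\frac{\alpha^2J}{\zeta^2}=2\tau.$$
Step 3 therefore increases $\mathcal L$ by at least $\tau$, so $\theta$ is not recorded. ∎

### B.3 Putting everything together

Let $\epsilon=(\ell+s)/n$. We may assume $\epsilon\le1/A$ for a sufficiently large $A$, since $h^2\le2$. In particular $n\ge2L$.

There are at most $(n+1)^k$ possible values $\nu$ of $\hat\pi$ on $\mathcal E$. For each of them, we will apply Lemma 2 to at most $2^{3\ell}+2|\mathcal N|$ deterministic functions. By a union bound, outside an event of probability $e^{-s}/2$, the functions attached to $\nu=\hat\pi$ all satisfy
$$|\hat{\mathbb E}f-\mathbb E_\nu f|\le A\big(\sqrt{\epsilon\,\mathbb E_\nu f^2}+\epsilon\|f\|_\infty\big). \tag{5}$$

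Let $\theta^\circ$ be the smoothing of $(\nu,T^*,O^*)$, and put $p^\circ=p_{\theta^\circ}$. Since $p^\circ\ge(1-1/n)^Jp_\nu^*$,
$$\|p^\circ-p_\nu^*\|_1\le2J/n. \tag{6}$$

**Step 1: one small region contains $\theta^\circ$.** Apply (5) to the $2^{3\ell}$ products of sign functions of the first three symbols. By multilinearity, Proposition 2 applies with $\xi=A\sqrt\epsilon$.

Except with probability $2^{-n}\le e^{-s}/2$, one of the $n$ spectral runs succeeds. After relabeling, its smoothed output is within $A\sqrt\epsilon$ of $\theta^\circ$. Let $\eta$ be the smallest radius in the grid above this bound. It is deterministic, and satisfies $\eta\le A\sqrt\epsilon$ and $3J\eta\le1$.

The region of this run contains $\theta^\circ$. Let $\theta$ be the parameter it records, so that $d(\theta,\theta^\circ)\le2\eta$.

**Step 2: this run has high likelihood.** For $\theta'\in\mathcal N$, set $u=|\theta'-\theta^\circ|+\zeta^2$. When the rows of $u$ sum to at most $3\eta$, take $r$ from Lemma 1 and define $z_{\theta'}=\min\{1,r/p^\circ\}$. By (6),
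$$\mathbb E_\nu z_{\theta'}^2\le\mathbb E_\nu z_{\theta'}\le(3J\eta)^2+2J/n\le A\epsilon.$$
So (5) gives $\hat{\mathbb E}z_{\theta'}\le A\epsilon$.

Now let $\theta'$ be the net point of $\theta$. Then $u\ge|\theta-\theta^\circ|$, and the rows of $u$ sum to at most $2\eta+2\ell\zeta^2\le3\eta$. Averaging Lemma 1 over the windows and using Lemma 4 gives
$$\mathcal L(\theta^\circ)-\mathcal L(\hat\theta)\le\mathcal L(\theta^\circ)-\mathcal L(\theta)\le\frac1n+2(b+J)\,\hat{\mathbb E}z_{\theta'}\le A\epsilon. \tag{7}$$

**Step 3: high likelihood implies small distance.** For $\theta'\in\mathcal N$, let $f=\log(p^\circ/p_{\theta'})$ and $\Delta=h^2(p^\circ,p_{\theta'})$.

We have $|f|\le b$. Considering separately the cases where $\sqrt{p_{\theta'}/p^\circ}$ is above and below $1/2$ gives $|f|\le4b\,|\sqrt{p_{\theta'}/p^\circ}-1|$. With (6) and $\mathrm{KL}\ge h^2$, we obtain
$$\mathbb E_\nu f\ge\Delta-2Jb/n,\qquad\mathbb E_\nu f^2\le16b^2\Delta+2Jb^2/n.$$
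Thus (5) implies $\mathcal L(\theta^\circ)-\mathcal L(\theta')\ge\Delta/2-A\epsilon$.

For the net point of $\hat\theta$, (3) and (7) now give $\Delta\le A\epsilon$. The triangle inequality, with (3) and (6), proves part (a).

For part (b), Lemma 3 shows that, with probability at least $1-e^{-s}$, the event $\mathcal E$ holds and
$$h^2(p^*_\pi,p^*_{\hat\pi})\le h^2(\pi,\hat\pi)\le\sum_x\frac{(\hat\pi(x)-\pi(x))^2}{\pi(x)}\le K\epsilon.$$
Combine this with (a), replacing $s$ by $s+1$. ∎

### B.4 Proof of Proposition 4

The network's $p_\theta(w)$ is a sum of products of $J$ table entries. So Lemmas 1 and 4 hold with the same proofs, taking $b=J\log(1/\zeta)$. If $3J\eta>1$, the claim follows from $\mathrm{KL}\le b$.

Otherwise, the region contains the smoothing of $\theta^*$, because smoothing contracts $d$. The net now has $\log|\mathcal N|\le2D\log(n\ell)$. Bernstein's inequality gives (5) with $\epsilon=\eta^2+(D+s)/n$ and a prefactor polynomial in $\log(n\ell)$. Steps 2 and 3 then bound $h^2(p_{\theta^*},p_\theta)$. Conclude by (H3), with $\zeta^J$ in place of $\zeta$. ∎

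## C Proofs of Theorems 2 and 3

### C.1 Forgetting the initial law

Exponential forgetting under a well-conditioned observation matrix is due to Golowich, Moitra and Rohatgi (2023). We include a short proof of a weaker form. It combines the information argument of Even-Dar, Kakade and Mansour (2007) and Sharan et al. (2018) with exterior products, as in Atar and Zeitouni (1997).

**Lemma 5.** Suppose $\|uO\|_1\ge\|u\|_1/\Gamma$ for all $u$, and let $t_1=\lceil128k^5\Gamma^2\rceil$. Write $P_\mu$ for the process with parameter $(\mu,T,O)$. If $\mu\le\Lambda\mu'$, then
$$\sum_{w\in[\ell]^t}P_\mu(w)\,\big\|P_\mu(\cdot|w)-P_{\mu'}(\cdot|w)\big\|_1\le2k\sqrt\Lambda\;2^{-\lfloor t/t_1\rfloor},$$
where $P_\mu(\cdot|w)$ is the law of the next symbol.

*Proof.* Let $M_w(x,x')=P(Y_{1:t}=w,X_{t+1}=x'\mid X_1=x)$, so that $M_{ww'}=M_wM_{w'}$. Let $\|M\|_\wedge$ be the sum of the absolute values of the $2\times2$ minors of $M$. This quantity is submultiplicative by the Cauchy–Binet formula. Hence
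$$a_t=\sum_{w\in[\ell]^t}\|M_w\|_\wedge^{1/2}$$
satisfies $a_{t+t'}\le a_ta_{t'}$.

Take $X_1$ uniform. Normalizing $M_w$ gives the conditional law $\bar M_w$ of $(X_1,X_{t+1})$, and $a_t=k\,\mathbb E\|\bar M_w\|_\wedge^{1/2}\le k$.

Let $R_w$ be the product of the marginals of $\bar M_w$, and let $\Delta_t=\|\bar M_w-R_w\|_1$, taken entrywise. The minors of $R_w$ vanish, so
$$\|\bar M_w\|_\wedge\le\|\bar M_w\otimes\bar M_w-R_w\otimes R_w\|_1\le2\Delta_t.$$

Pinsker's inequality and the assumption on $O$ give
$$I(X_1;Y_{t+1}\mid Y_{1:t})\ge\mathbb E\Delta_t^2/(2\Gamma^2).$$
These mutual informations sum to at most $\log k\le k$. So some $1\le t_0\le t_1$ has $\mathbb E\Delta_{t_0}^2\le1/(64k^4)$, and then $a_{t_0}\le k(4\mathbb E\Delta_{t_0}^2)^{1/4}\le1/2$. It follows that $a_t\le k2^{-\lfloor t/t_1\rfloor}$.

Finally, $P_\mu(wy)P_{\mu'}(w)-P_{\mu'}(wy)P_\mu(w)$ is the determinant of
$$\begin{pmatrix}\mu\\\mu'\end{pmatrix}M_w\begin{pmatrix}O(\cdot,y)&\mathbf 1\end{pmatrix}.$$
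By Cauchy–Binet, its absolute values sum over $y$ to at most $2\|M_w\|_\wedge$. The distance in the statement is therefore at most
$$2\min\Big\{1,\frac{\|M_w\|_\wedge}{P_\mu(w)P_{\mu'}(w)}\Big\}\le\frac{2\sqrt{\Lambda\|M_w\|_\wedge}}{P_\mu(w)}.$$
Multiply by $P_\mu(w)$ and sum over $w$. ∎

### C.2 From windows to all times

**Lemma 6.** Suppose Assumption 1 holds. Fix $\theta\in\Theta$ and a law $\nu^*$ with $\min\nu^*\ge1/\kappa$. Put $\delta=h^2(p^*_{\nu^*},p_\theta)+1/n$. Let $q_t$ be the predictor of $\theta$ on a trajectory of $(T^*,O^*)$ with any initial law. Then for $t\ge L$,
$$\mathbb E[h^2(q_t^*,q_t)\mid Y_{1:t-L}]\le K\delta. \tag{8}$$
Moreover, for every $H$, the cumulative loss $R_H=\sum_{t\le H}\log(q_t^*(Y_t)/q_t(Y_t))$ satisfies
$$\log\mathbb E\,e^{R_H/b}\le1+KH\delta. \tag{9}$$

*Proof.* Write $\theta=(\nu,T,O)$. For (8) we may assume $\|p^*_{\nu^*}-p_\theta\|_1\le1/(2k\kappa^4)$, since otherwise $K\delta\ge2$.

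**The matrix $O$ is well conditioned.** Take $\Psi$ from (4), built for $O^*$. The matrix $N=(O\Psi)^\top\mathrm{diag}(\nu)T(O\Psi)$ is within $1/(2\kappa^4)$ of its counterpart for $(\nu^*,T^*,O^*)$ in the $\infty\to\infty$ norm. By (4), $\|N^{-1}\|_{\infty\to\infty}\le2\kappa^4$.

The same bound holds for $(O\Psi)^{-1}=N^{-1}(O\Psi)^\top\mathrm{diag}(\nu)T$. Therefore
$$\|u\|_1\le2\kappa^4\|uO\Psi\|_1\le2k\kappa^4\|uO\|_1.$$
Lemma 5 thus applies to both models with $\Gamma=2k\kappa^4$. By the choice of $L$, its bound is at most $1/n$ for words of length $L-1$ and $\Lambda\le\kappa n\ell$.

**Proof of (8).** Condition on $Y_{1:t-L}$. Let $\mu$ and $\mu'$ be the laws of $X_{t-L+1}$ given this past, under the true model and under $\theta$. Then $\mu\le\kappa\nu^*$. Also $\nu\le n\ell\,\mu'$, because all entries of $\mu'$ are at least $\zeta$.

Write $P^*_\mu$ for the process with parameter $(\mu,T^*,O^*)$. The word $w=Y_{t-L+1:t-1}$ has law $P^*_\mu\le\kappa P^*_{\nu^*}$. Consider the four predictions
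$$q_t^*=P^*_\mu(\cdot|w),\qquad P^*_{\nu^*}(\cdot|w),\qquad P_\nu(\cdot|w),\qquad P_{\mu'}(\cdot|w)=q_t.$$
The expected squared Hellinger distances between consecutive ones are at most:

- $1/n$, by Lemma 5 for the true model;
- $4\kappa\delta$, by (H1);
- $\kappa(2/n+4\delta)$, by (H2) and Lemma 5 for $\theta$.

The triangle inequality gives (8).

**Proof of (9).** Let $Z_t$ be the $t$-th term of $R_H$, and $\lambda=L/b=1/\log(1/\zeta)$. Since $q_t\ge\zeta$, the terms with $t<L$ contribute at most $1$ to $R_H/b$. For $t\ge L$, (H3) and (8) give
$$\mathbb E[e^{\lambda Z_t}\mid Y_{1:t-L}]\le e^{K\delta}.$$
Iterate this along each residue class modulo $L$, and combine the $L$ classes by Hölder's inequality. ∎

### C.3 Proof of Theorem 2

Part (a) follows from Theorem 1(a), from (8) with $\nu^*=\hat\pi$, and from (H3).

For (b), let $P^*$ be the law of the data, and put $s'=s+\log(4|\mathcal N|)$. Call $\theta'\in\mathcal N$ *accurate* if $h^2(p^*_{\nu^*},p_{\theta'})\le A(\ell+s)/n$ for some $\nu^*$ with $\min\nu^*\ge1/\kappa$. This property does not depend on the data.

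By Markov's inequality and (9), outside an event of probability $e^{-s}/2$,
$$\log\frac{P_{\theta'}}{P^*}(Y_{1:n})\le s'\quad\text{for all }\theta'\in\mathcal N,$$
$$\log\frac{P^*}{P_{\theta'}}(Y_{1:n})\le A(\ell+s)\quad\text{for all accurate }\theta'.$$

Apply Theorem 1(a) with $s+1$. On $\mathcal E$, outside its exceptional event, the net point of $\hat\theta$ is accurate. On the other hand, smoothing any parameter multiplies its likelihood by at least $(1-1/n)^{2n}\ge1/16$. Together with (3) and the two displays, these facts prove (b).

Under Assumption 2, use Theorem 1(b) and $\nu^*=\pi$ instead. For a stationary test trajectory and $t<L$, apply (H1) to the first $t$ symbols of a window, and then (H3). ∎

### C.4 Proof of Theorem 3

First let the data have the law $P^*$ of a parameter satisfying both assumptions. Let $R=\sum_{t\le n}\log(q^*_t(Y_t)/\hat q_t(Y_t))$, and let $R^{(j)}$ collect the terms with $2^j<t\le2^{j+1}$. Let $U_j$ be $2^j$ times the squared Hellinger error in Theorem 1(b), for the model trained at time $2^j$.

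Given the first $2^j$ symbols and the algorithm's randomness, the remaining symbols form an HMM trajectory with some initial law. So (9) and Jensen's inequality give, for some $K_0$ of the form $K$,
$$\mathbb E\big[e^{R^{(j)}/b}\mid\text{training}\big]\le e^{K_0(1+U_j)}.$$

By Theorem 1(b), there is $A_0$ of the form $A$ such that $\mathbb P(U_j>A_0(\ell+s))\le e^{-s}$ for all $s\ge1$. Hence $\mathbb Ee^{U_j/(2A_0)}\le e^{C\ell}$. The conditional Jensen inequality then yields
$$\mathbb E\exp\big(R^{(j)}/(2A_0K_0b)\big)\le e^{C\ell}.$$

There are at most $\log_2n$ epochs, and the first two symbols cost at most $2\log\ell$. Hölder's and Jensen's inequalities give $\mathbb E_{P^*}e^{R/A}\le e^\ell$.

Now let the data have law $Q$, with $\mathrm{KL}(Q\|P^*)<\infty$. The algorithm's randomness is independent of the data under both laws. The Donsker–Varadhan inequality gives
$$\mathbb E_QR\le A\big(\mathrm{KL}(Q\|P^*)+\log\mathbb E_{P^*}e^{R/A}\big)\le A\big(\mathrm{KL}(Q\|P^*)+\ell\big).$$
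The left side of (2) equals $\mathrm{KL}(Q\|P^*)+\mathbb E_QR$. Take the infimum over $P^*$. ∎

## D Lower bounds

### D.1 Proof of Proposition 1

Compare the clocks with parameters $0$ and $\delta=1/(8r2^r\sqrt n)$. Their window laws are within $2r\delta$ in $\ell_1$, and every word has probability at least $4^{-r}$. Their $\chi^2$ divergence is thus at most $4^r(2r\delta)^2=1/(16n)$. So the laws of the two training samples are within $1/4$ in total variation.

Now split $H=3\lceil1/\delta\rceil$ test symbols into three equal blocks. Consider the event that the majority of $(-1)^tY_t$ differs between the first and third blocks.

For the first clock, its probability tends to $0$. For the second, with probability tending to $e^{-3}$, the state fails to change sign exactly once, and this happens in the middle block. The event then occurs with probability tending to $1$. So the two laws of $H$ symbols are at total variation distance at least $e^{-4}$ for large $n$.

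By Le Cam's two-point argument, under one of the clocks the law defined by the learned predictor has expected total variation error bounded below by a positive constant. Pinsker's inequality and the chain rule give an expected loss $\Omega(1/H)$ at some time $t\le H$. ∎

### D.2 Proof of Proposition 3

The hardness assumption concerns samples $(a,\langle a,z\rangle\oplus e)$, where $a$ and the secret $z$ are uniform in $\{0,1\}^d$, and $e$ is Bernoulli$(1/4)$. It states that no polynomial-time algorithm distinguishes polynomially many such samples from uniform bits with inverse polynomial advantage.

Fix $z$, and let $Q$ be the law of $M$ concatenated samples, so that $n=(d+1)M$. As in Mossel and Roch (2006), $Q$ is an HMM with $k=4d+2$ states, which record the position, the current bit and the running parity. Pad the alphabet to size $\ell=k$.

**A nearby full-rank model.** Let $S$ be either of the two stochastic matrices of this HMM, and let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$. Let $W$ be an orthogonal polar factor of $\Pi S\Pi$ on $\mathbf 1^\perp$, extended by $W\mathbf 1=0$. For $\delta\le1/2$, set
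$$S'=(1-\delta)S+\delta\Big(\frac{\mathbf 1\mathbf 1^\top}k+\frac W{2k}\Big).$$
This matrix is stochastic, and $S'\ge(1-\delta)S+\delta/(2k)$ entrywise.

With respect to $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, it is block triangular. One diagonal block is $1$, and the other has singular values at least $\delta/(2k)$. Since $\|S'\|_2\le\sqrt k$, we get $\|S'^{-1}\|_{\infty\to\infty}\le5k^2/\delta$.

The perturbed model therefore satisfies both assumptions with $\kappa=5k^2/\delta$. Its law is at least $(1-\delta)^{2n}Q$, so $\mathrm{OPT}\le4\delta n$.

**A distinguisher.** Take $\delta=d^{-c_1}$ and then $M=d^{c_2}$, with large enough integer constants. The claimed bound on the loss is then $o(M)$.

Let $U$ be the uniform law on $n$ bits, and let $Z=\sum_t\log(2\hat q_t(Y_t))$. This statistic is computable in polynomial time. Since $\mathrm{KL}(Q\|U)>0.13M$, we have $\mathbb E_QZ\ge M/10$ for large $d$. As $Z\le n$,
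$$Q(Z\ge M/20)\ge\frac1{20(d+1)}.$$
On the other hand, $\mathbb E_Ue^Z\le1$, so $U(Z\ge M/20)\le e^{-M/20}$. These bounds hold for every secret $z$, which contradicts the assumption. ∎
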